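# Dropping the Symmetry: Asymmetric Noise Helps Randomized Smoothing for $p\neq2$ but Hurts Hard $l_2$ Inputs from Dimension Five On

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomized smoothing almost always uses noise that is symmetric about the origin, and it has been asserted that an adversary would profit from any asymmetry. We test this assertion by comparing noises of the same size. It is false for every $l_p$ norm with $p\ne2$. In every dimension and at every score, a noise with Gaussian coordinate magnitudes and biased signs certifies more than all symmetric noises with those magnitudes. For $l_1$ and hard inputs, whose score tends to $1/2$, we find the exact largest gain, a factor $1.095\ldots$ in every dimension. For $l_2$ the dimension matters. The assertion fails for $d\le2$. For $d\ge5$, every unimodal spherical noise is the unique optimum on hard inputs among all noises that are no larger. This follows from a new sharp Hardy inequality that tolerates an arbitrary drift in each direction.

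## 1 INTRODUCTION

A smoothed classifier returns the majority vote of a base classifier under additive noise. If the winning class has probability $g>1/2$, the prediction is provably constant on a ball whose radius depends only on $g$ and the noise (Cohen et al., 2019). Large noise damages accuracy, so one wants the largest radius for a given noise size.

Wu et al. (2021) measure size by the radial distribution function $\Psi(r;q)=\mathbb P_{Z\sim q}(\|Z\|_2<r)$. They bound the $l_2$ radius of every continuous, origin-symmetric noise in terms of $\Psi$. Their footnote 1 dismisses asymmetric noise as sub-optimal, because an adversary could take advantage of the asymmetry. We ask whether this is true. *Can an asymmetric noise certify more than every symmetric noise of the same size?*

One might try to average the noise with its reflection, which preserves $\Psi$. This does not settle the question, because the noises that certify a given radius need not form a convex set. Our main contributions are:

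- For $l_2$ and $d\ge5$, we prove a sharp bound on the radius of hard inputs for arbitrary noise. Only unimodal spherical noise attains it, and we quantify the loss caused by asymmetry.
- We show that this fails for $d\le2$, and that unimodality cannot be dropped in any dimension $d\ge3$.
- For every $p\neq2$, we construct asymmetric noise that beats all symmetric noise of the same size. For $l_1$ we find the optimal gain on hard inputs.

**Result Summary.** Write $r_p(g;q)$ for the certified $l_p$ radius. For $d\ge5$ and every distribution $q$,

$$\lim_{g\downarrow1/2}\frac{r_2(g;q)}{2g-1}\le\frac{1}{2c_d\,\mathbb E\|Z\|_2^{-1}},\qquad c_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\sim\sqrt{\frac d{2\pi}}.$$

For noise of Gaussian size the outcome is as follows.

| Norm | Dimension | Score | Outcome |
|---|---|---|---|
| $l_2$ | $d\ge5$ | $g\downarrow1/2$ | the Gaussian is the unique optimum |
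| $l_2$ | $d\le2$ | $g$ near $1/2$ | asymmetric noise wins |
| $l_p$, $p\ne2$ | every $d$ | every $g$ | asymmetric noise wins |
| $l_1$ | every $d$ | $g\downarrow1/2$ | the optimal gain is a factor $1.095\ldots$ |

## 2 RELATED WORK

The upper bounds of Kumar et al. (2020) and Wu et al. (2021) use symmetry to ensure that hyperplanes through the origin halve the noise. Blum et al. (2020) and Yang et al. (2020) obtain the curse of dimensionality without symmetry. Their bounds lose constant factors, so they cannot decide our question.

The closest exact result is the Wulff crystal theorem of Yang et al. (2020). It identifies the best noise for hard inputs when the volumes of the superlevel sets are prescribed, and it is stated for even densities. We use their performance criterion and the size constraint of Wu et al., and we allow all distributions.

In differential privacy the constraint on the noise is convex, so symmetrization costs nothing (Geng and Viswanath, 2012; Wei et al., 2026). Theorem 3 shows that this reduction is invalid for smoothing certificates. Skewed noise has been used for multiplicative perturbations (Muravev and Petiushko, 2021), and shifted anisotropic Gaussians have been used to improve accuracy (Hong and Hong, 2022). We instead keep the threat symmetric and fix both the score and the noise size.

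## 3 PRELIMINARIES

A noise is a Borel probability measure $q$ on $\mathbb R^d$. We write $Z\sim q$, and $q_\delta$ is the law of $Z+\delta$. We call $q$ *symmetric* if $-Z\sim q$. The Euclidean norm is $|z|$. The total variation norm of a measure is $\|\nu\|$, which is the $L^1$ norm for a density. Let $G\sim\gamma=\mathcal N(0,I_d)$, and let $\varphi,\Phi$ be the standard normal density and distribution function. Other variances follow by scaling.

A perturbation $\delta$ is *certified at score* $g\in(1/2,1)$ if every measurable $f:\mathbb R^d\to[0,1]$ with $\mathbb Ef(Z)\ge g$ satisfies $\mathbb Ef(Z+\delta)>1/2$. For $1\le p\le\infty$, the radius $r_p(g;q)$ is the supremum of the $r$ for which all $\|\delta\|_p\le r$ are certified. By Cohen et al. (2019),

$$r_p(g;\gamma)=\Phi^{-1}(g)\min(1,d^{1/p-1/2}).$$

**Definition 1.** *The noises no larger than $q_0$ form the class*
$$\mathcal R(q_0)=\{q:\Psi(r;q)\ge\Psi(r;q_0)\text{ for all }r\}.$$
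*The class $\mathcal M\subset\mathcal R(\gamma)$ consists of the noises for which $(|Z_1|,\dots,|Z_d|)$ has the law of $(|G_1|,\dots,|G_d|)$.*

Both classes are tight and weakly closed, hence weakly compact. We use the following form of the known dual certificate (Dvijotham et al., 2020; Zhang et al., 2020).

**Proposition 1.** *A perturbation $\delta$ is certified at score $g$ if and only if*
$$D(\delta;q):=\min_{\lambda\ge0}\|q-\lambda q_\delta\|<2g-1.$$

*Proof.* Put $\psi=2f-1$. The pairs $(\int\psi\,dq_\delta,\int\psi\,dq)$ with $|\psi|\le1$ form a compact convex set containing $(-1,-1)$. By Lagrange duality, the maximum of $\int\psi\,dq$ subject to $\int\psi\,dq_\delta\le0$ is $D(\delta;q)$. Certification means that this maximum is below $2g-1$. □

**Definition 2.** *The sensitivity of $q$ is*
$$N(v;q)=\inf_{m\in\mathbb R}\|\partial_vq-mq\|,\qquad N_p(q)=\sup_{\|v\|_p=1}N(v;q).$$
*Here $\partial_v$ is the distributional derivative along $v$, and the norm is infinite if $\partial_vq$ is not a finite measure.*

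A finite measure $\partial_vq$ has total mass zero, so $|m|\le\|\partial_vq-mq\|$ and the infimum is attained. It is positive for $v\ne0$, since no probability measure is translation invariant.

For symmetric $q$, the convex function $m\mapsto\|\partial_vq-mq\|$ is even, so $m=0$ is optimal. For asymmetric $q$ the drift $m$ matters. The unit exponential law has $\|q'\|=2$ but $N(1;q)=1$.

**Proposition 2.** *For every weakly compact class $\mathcal C$ of noises, in particular for a single noise,*
$$\lim_{g\downarrow1/2}\ \sup_{q\in\mathcal C}\frac{r_p(g;q)}{2g-1}=\sup_{q\in\mathcal C}\frac1{N_p(q)}.$$

*Proof.* Let $N=N_p(q)<\infty$, let $\|v\|_p=1$, and take an optimal $m$. Integrating the derivative of $s\mapsto e^{ms}q_{sv}$ gives $D(rv;q)\le rNe^{rN}$. With Proposition 1, this proves the lower bound.

Conversely, suppose that $\epsilon_j=2g_j-1\to0$ and $r_p(g_j;q_j)>c\epsilon_j$, where $c>0$. Pass to a subsequence with $q_j\to q\in\mathcal C$, and fix $\|v\|_p=1$. There are $\lambda_j$ with
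$$\|q_j-\lambda_j(q_j)_{c\epsilon_jv}\|<\epsilon_j.$$
Comparing total masses gives $|\lambda_j-1|<\epsilon_j$. So $(\lambda_j-1)/(c\epsilon_j)$ tends to some $m$ along a further subsequence. The displayed signed measures, divided by $c\epsilon_j$, converge as distributions to $\partial_vq-mq$. Hence $N(v;q)\le1/c$ for every such $v$. □

Next we identify the symmetric benchmark, by averaging the half-space argument of Kumar et al. (2020).

**Proposition 3.** *Let $q\in\mathcal M$, or let $p=2$ and $q\in\mathcal R(\gamma)$. If $q$ is symmetric, then $r_p(g;q)\le r_p(g;\gamma)$. Without symmetry, $r_p(g;q)\le r_p(\frac{1+g}2;\gamma)$.*

*Proof.* Draw $v$ uniformly from $\{\pm e_1\}$ if $p<2$, from the unit sphere if $p=2$, and from $\{\pm1\}^d/\sqrt d$ if $p>2$. In each case $\mathbb E_v\mathbb P(Z\cdot v\ge\rho)\le\Phi(-\rho)$ for $\rho>0$. The classifier $1\{z\cdot v<\rho\}$ shows that $\rho v$ is not certified whenever
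$$\mathbb P(Z\cdot v<0)\le\tfrac12\quad\text{and}\quad\mathbb P(Z\cdot v\ge\rho)\le1-g.\tag{1}$$
For symmetric $q$ the first condition always holds, so some $v$ satisfies (1) with $\rho=\Phi^{-1}(g)$. In general it holds for at least one of $\pm v$, so some $v$ satisfies (1) when $2\Phi(-\rho)=1-g$. □

Thus a noise in these classes that beats the Gaussian beats all symmetric members of the class.

## 4 BOUNDING THE $l_2$ RADIUS WITHOUT SYMMETRY

In this section $v$ is uniform on $S^{d-1}$. The density of $v_1$ is $c_d(1-t^2)^{(d-3)/2}$, and $\mathbb E|v_1|=2c_d/(d-1)$. The operators $\nabla$ and $\Delta$ act on the sphere, in the variable $v$. The operator $\partial_v$ differentiates in $z$. We need four classical facts.

**(F1)** Caps minimize boundary measure on the sphere (Lévy's inequality; see Ledoux, 2001). The boundary measure of a cap is concave in its measure. So a set of measure $a\le1/2$ has normalized boundary measure at least $2c_da$. By the coarea formula, every odd $C^1$ function satisfies $\mathbb E_v|\nabla\psi|\ge2c_d\mathbb E_v|\psi|$.

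**(F2)** If $m$ is bounded, measurable and odd on the sphere, then $\Delta\mu=m$ has an odd solution in $W^{2,s}$ for all $s<\infty$, hence in $C^1$. Moreover $m=0$ almost everywhere on $\{\mu=0\}$ (Gilbarg and Trudinger, 2001, Chapter 9 and Lemma 7.7).

**(F3)** For Borel $F\ge0$, the Blaschke–Petkantschin formula (Schneider and Weil, 2008) states that
$$\mathbb E_v\int_{v^\perp}F(z,v)\,dz=c_d\int_{\mathbb R^d}|z|^{-1}\,\mathbb E_{v\perp z}F(z,v)\,dz.$$

**(F4)** If $d\ge2$ and the gradient $\mathrm Dq$ is a finite vector measure, then $q$ has a density and satisfies the $L^1$ Hardy inequality
$$(d-1)\,\mathbb E|Z|^{-1}=-\int\frac z{|z|}\cdot d\,\mathrm Dq\le\|\mathrm Dq\|.$$

For asymmetric noise, hyperplanes through the origin need not halve the mass. We therefore bend them.

**Definition 3.** *With $t=z\cdot v$ and $s=|z-tv|>0$, let*
$$\Xi(z,v)=\frac1s\arctan\frac ts.$$
*For an odd $C^1$ function $\mu$ on the sphere and $\eta>0$, the bent classifier is*
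$$\psi(z,v)=\tanh\frac{\Xi(z,v)-\mu(v)}\eta.$$

Its decision boundary is the bowl $t=s\tan(\mu(v)s)$. The purpose of this shape is the identity
$$\partial_v\Xi=|z|^{-2}.\tag{2}$$

For fixed $z\ne0$, let $\beta=\arcsin(z\cdot v/|z|)$. Then $\Xi=H(\beta)/|z|$ with $H(\beta)=\beta/\cos\beta$. Since $\Delta H=H''-(d-2)\tan\beta\,H'$, we have
$$L:=-\Delta H=\frac{(d-4)(\tan\beta+\beta\tan^2\beta)-\beta}{\cos\beta}.\tag{3}$$
This is where the dimension enters. For $d\ge5$ and $\beta\ne0$, the function $L$ is nonzero, has the sign of $\beta$, and satisfies $|L|\ge(d-5)|\sin\beta|$.

**Proposition 4.** *Let $d\ge5$ and $z\ne0$. Then $\mathbb E_v|L|=2c_d$, and every bent classifier satisfies*
$$\mathbb E_v\big[\partial_v\psi-\nabla\psi\cdot\nabla\mu\big]\ \ge\ \frac1{|z|}\,\mathbb E_v\big[4c_d|\psi|-L\psi\big].\tag{4}$$

*Proof.* At angular distance $\vartheta$ from a pole $\pm z/|z|$, we have $|H|\asymp\vartheta^{-1}$, $|\nabla H|=O(\vartheta^{-2})$ and $L=O(\vartheta^{-3})$. Since $\tanh$ saturates exponentially, $\psi(z,\cdot)$ extends to an odd $C^1$ function on the sphere.

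The boundary of a polar cap has measure $O(\vartheta^{d-2})$. So $L$ is integrable, and the polar boundary terms in an integration by parts against $\nabla H$ are $O(\vartheta^{d-4})\to0$. Consequently
$$\mathbb E_v[\nabla\psi\cdot\nabla\Xi]=|z|^{-1}\mathbb E_v[L\psi].$$
The divergence theorem on each hemisphere gives $\mathbb E_v|L|=2c_dH'(0)=2c_d$.

Put $u=\Xi-\mu$ and $w=\eta^{-1}\operatorname{sech}^2(u/\eta)$, so that $\nabla\psi=w\nabla u$. By (2),
$$\partial_v\psi+\nabla\psi\cdot(\nabla\Xi-\nabla\mu)=w\big(|z|^{-2}+|\nabla u|^2\big)\ge\frac2{|z|}|\nabla\psi|.$$
Average over $v$ and apply (F1). □

We call a noise *unimodal spherical* if it has a density that is a nonincreasing function of $|z|$ and $\mathbb E|Z|^{-1}<\infty$.

**Theorem 1** (Hardy inequality with drift). *For $d\ge5$ and every noise $q$,*
$$N_2(q)\ \ge\ \mathbb E_v\inf_m\|\partial_vq-mq\|\ \ge\ 2c_d\,\mathbb E|Z|^{-1}.\tag{5}$$
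*The two ends are finite and equal if and only if $q$ is unimodal spherical.*

*Proof.* The vectors $v$ with $\|\partial_vq\|<\infty$ form a subspace. If it is proper, the middle term is infinite. Otherwise (F4) applies, so $q$ has a density and $\mathbb E|Z|^{-1}<\infty$.

*Step 1: testing.* For every $v$, every real $m$ and every bent classifier,
$$\mathbb E_Z[\partial_v\psi+m\psi]\le\|\partial_vq-mq\|.\tag{6}$$
This holds by definition for compactly supported smooth functions bounded by one. Apply it to $\psi\chi_1\chi_2$, where both cutoffs take values in $[0,1]$. The cutoff $\chi_1(s)$ removes a neighborhood of the axis $\mathbb Rv$ and is constant along $v$. The cutoff $\chi_2$ has compact support and a gradient tending uniformly to zero. Let both tend to one. As $\partial_v\psi\ge0$ and the axis is $q$-null, Fatou's lemma gives (6).

*Step 2: the inequality.* Let $m(v)$ be the midpoint of the interval of minimizers in Definition 2. It is bounded, measurable and odd. Choose the bending $\mu$ by solving $\Delta\mu=m$ with (F2). Then
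$$\mathbb E_v[m\psi]=-\mathbb E_v[\nabla\psi\cdot\nabla\mu].$$
Combining (6) and (4) yields
$$\mathbb E_vN(v;q)\ge\mathbb E_{Z,v}\big[|Z|^{-1}(4c_d|\psi|-L\psi)\big].$$
By (2), the event $\Xi(Z,v)=\mu(v)$ is null. Let $\eta\to0$ and use dominated convergence. Since $L$ has the sign of $\Xi$, we obtain
$$\mathbb E_vN(v;q)\ge2c_d\,\mathbb E|Z|^{-1}+2\,\mathbb E_{Z,v}\Big[\frac{|L|}{|Z|}\,1\{\Xi\,(\Xi-\mu)<0\}\Big].\tag{7}$$
This proves (5).

*Step 3: equality.* Let $A(v)=\int_{v^\perp}q$. By (F3), $2\mathbb E_vA=2c_d\mathbb E|Z|^{-1}$. We also have
$$\|\partial_vq\|\ge2A(v)\quad\text{for almost every }v.\tag{8}$$
For a mollification of $q$, this follows by integrating along lines parallel to $v$. Mollifications converge almost everywhere, hence by (F3) almost everywhere on almost every $v^\perp$. Fatou's lemma then gives (8).

If $q$ is unimodal spherical, its restriction to each such line is unimodal with its peak on $v^\perp$. So (8) is an equality, and equality holds throughout (5).

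Conversely, assume equality in (5). By (7), for $q$-almost every $z$ the open set $\{v:\Xi(\Xi-\mu)<0\}$ is null, hence empty. If $\mu(v_0)\ne0$ for some $v_0\perp z$, then $\Xi(z,v)$ lies strictly between $0$ and $\mu(v)$ for some nearby $v$. Thus the equator $z^\perp\cap S^{d-1}$ is contained in $W=\{\mu=0\}$.

By (F2), $m=0$ almost everywhere on $W$. Now (8) and (F3) give
$$\mathbb E_v[N(v;q)1_W]\ge2\,\mathbb E_v[A1_W]=2c_d\,\mathbb E|Z|^{-1}=\mathbb E_vN(v;q).$$
Since $N(v;q)>0$, the complement of $W$ is null. Hence $m=0$ almost everywhere, and
$$2c_d\,\mathbb E|Z|^{-1}=\mathbb E_v\|\partial_vq\|=\frac{2c_d}{d-1}\|\mathrm Dq\|.$$
This is equality in (F4), which forces $\mathrm Dq=-(z/|z|)\,|\mathrm Dq|$. The angular derivatives of $q$ vanish and its radial derivative is nonpositive, so $q$ is unimodal spherical. □

**Corollary 1.** *Let $d\ge5$ and let $q_0$ be unimodal spherical. Then*
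$$\lim_{g\downarrow1/2}\ \sup_{q\in\mathcal R(q_0)}\frac{r_2(g;q)}{r_2(g;q_0)}=1.$$
*For each fixed $q\in\mathcal R(q_0)$ other than $q_0$, the ratio has a limit strictly below one.*

*Proof.* With $Z_0\sim q_0$, we have $N_2(q)\ge2c_d\mathbb E|Z|^{-1}\ge2c_d\mathbb E|Z_0|^{-1}=N_2(q_0)$. Equality forces $q$ to be spherical with the same $\Psi$ as $q_0$. Apply Proposition 2. □

For the Gaussian, both statements have versions that do not deteriorate as $d$ grows. We measure asymmetry by the mean imbalance of half-spaces,
$$b(q)=\mathbb E_v\big|\mathbb P(Z\cdot v>0)-\tfrac12\big|.$$

**Corollary 2.** *There is an absolute constant $C$ such that, for all $d\ge5$, $q\in\mathcal R(\gamma)$ and $g\in(1/2,1)$,*
$$r_2(g;q)\le\big(1+C\sqrt{2g-1}\big)\,\Phi^{-1}(g).\tag{9}$$
*Moreover,*
$$\lim_{g\downarrow1/2}\frac{r_2(g;q)}{\Phi^{-1}(g)}\le\Big(1+\frac\pi2\,\frac{d-5}{d-1}\,b(q)^2\Big)^{-1}.\tag{10}$$

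*Proof.* Put $\epsilon=2g-1$, and note that $\Phi^{-1}(g)\ge\sqrt{\pi/2}\,\epsilon$. Proposition 3 gives (9) when $\epsilon$ is bounded away from zero. So let $\epsilon$ be small, and suppose that $r<r_2(g;q)$ for some $r\in[\epsilon,2\epsilon]$. If there is no such $r$, then (9) already holds.

For each unit $v$, Proposition 1 gives $m$ with $\|q-e^{mr}q_{rv}\|<\epsilon$, and comparing masses shows $|m|\le2$. The same bound holds for $\tilde q=q*\mathcal N(0,\tau^2I_d)$. For $\tau\le1$ we have $\|(\partial_v-m)^2\tilde q\|\le C/\tau^2$. Taylor's formula for $s\mapsto e^{ms}\tilde q_{sv}$ therefore gives
$$N_2(\tilde q)\le\epsilon/r+Cr/\tau^2.$$
The law of $|z+\tau G|$ increases stochastically with $|z|$, so $\tilde q\in\mathcal R(\mathcal N(0,(1+\tau^2)I_d))$. Theorem 1 gives $N_2(\tilde q)\ge\sqrt{2/\pi}\,(1+\tau^2)^{-1/2}$. Taking $\tau^2=\sqrt\epsilon$ yields $r\le(1+C\sqrt\epsilon)\sqrt{\pi/2}\,\epsilon$. For small $\epsilon$ this is below $2\epsilon$, so it also bounds $r_2(g;q)$. This proves (9).

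For (10), assume $N_2(q)<\infty$. This time choose $\mu(v)$ as the unique number with $\mathbb E_Z\psi(Z,v)=0$. Since $H'\le C(1+H^2)$, we have $|\nabla\Xi|\le C(|z|^{-1}+|z|\Xi^2)$. Both $|Z|^{-1}$ and $|Z|$ are integrable, so we may differentiate $\psi$ under the expectation. By the implicit function theorem $\mu$ is $C^1$. It is odd, and $\mathbb E_Z\nabla\psi=0$.

Let $e=\frac12|\operatorname{sgn}\beta-\psi|\in[0,1]$. Then (6) and (4) give
$$N_2(q)\ge\mathbb E_{Z,v}\big[|Z|^{-1}\big(4c_d|\psi|-2c_d+2|L|e\big)\big].$$
The density of $|\sin\beta|$ is at most $2c_d$, so
$$\mathbb E_v[2|L|e]\ge\frac{d-5}{2c_d}(\mathbb E_ve)^2.$$
Also $\mathbb E_{Z,v}e\ge b(q)$, because $\mathbb E_Z\psi=0$. For each $v$ the law of $\Xi(Z,v)$ has no atoms, so $|\psi|\to1$ in probability as $\eta\to0$, even though $\mu$ depends on $\eta$. The Cauchy–Schwarz inequality now gives
$$N_2(q)\ge2c_d\,\mathbb E|Z|^{-1}+\frac{(d-5)\,b(q)^2}{2c_d\,\mathbb E|Z|}.$$
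Finally use $2c_d\mathbb E|Z|^{-1}\ge\sqrt{2/\pi}$, $2c_d\mathbb E|Z|\le(d-1)\sqrt{2/\pi}$ and Proposition 2. □

## 5 WHEN ASYMMETRY HELPS FOR $l_2$

Corollary 1 needs both a restriction on the dimension and unimodality. Our counterexamples perturb a spherical density by a first spherical harmonic, a familiar device in symmetry breaking (Felli and Schneider, 2003). A second harmonic then spreads the gain over all directions. We use the identity
$$|t-w|=|t|-w\operatorname{sgn}t+2(w\operatorname{sgn}t-|t|)_+,\tag{11}$$
whose last term has integral $w^2$ in $t$.

**Theorem 2.** *For $d=2$ there is a smooth positive density $q$ with $\Psi(\cdot;q)=\Psi(\cdot;\gamma)$ and $N_2(q)<N_2(\gamma)$. For all $g$ close enough to $1/2$, it certifies a larger $l_2$ radius than every symmetric noise in $\mathcal R(\gamma)$.*

*Proof.* Let $\chi$ be a smooth compactly supported radial cutoff, and set
$$q=\gamma\,(1+\epsilon h+\epsilon^2k),\qquad h=z_1(1-|z|^2)\chi,\qquad k=\tfrac14(z_2^2-z_1^2)\chi.$$
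Both $h$ and $k$ average to zero on circles. So for small $\epsilon$, $q$ is a positive density with the required $\Psi$.

Write $z=tv+y(-v_2,v_1)$ and take $m=\epsilon v_1$. Then
$$\frac{\partial_vq-mq}\gamma=-t+\epsilon(\partial_vh-th-v_1)+\epsilon^2(\partial_vk-tk-v_1h)+O(\epsilon^3).$$
Let $\mathbb E_0$ denote the Gaussian mean over $y$ at $t=0$. We have $\mathbb E_0h=0$ and $-\mathbb E_\gamma[(\partial_vF-tF)\operatorname{sgn}t]=2\varphi(0)\mathbb E_0F$. Hence (11) gives, uniformly in $v$,
$$\|\partial_vq-mq\|=2\varphi(0)+\epsilon^2Q(v)+O(\epsilon^3),$$
where
$$Q(v)=2\varphi(0)\mathbb E_0k+v_1\mathbb E_\gamma[h\operatorname{sgn}t]+\varphi(0)\mathbb E_0(\partial_vh-v_1)^2.\tag{12}$$
As the cutoff is dilated to infinity, $Q$ converges uniformly to
$$\varphi(0)\Big[\tfrac12(v_1^2-v_2^2)-4v_1^2+3v_1^2\Big]=-\tfrac12\varphi(0).$$
Fix a large cutoff and then a small $\epsilon$. This gives $N_2(q)<2\varphi(0)=N_2(\gamma)$. Propositions 2 and 3 finish the proof. □

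The case $d=1$ is part of Theorem 3 below.

**Proposition 5.** *For every $d\ge3$ there is a noise that, for all $g$ close enough to $1/2$, certifies a larger $l_2$ radius than every symmetric noise with the same $\Psi$.*

*Proof.* Write $\theta=z/|z|$, and let
$$q\propto B(\theta)\,e^{-|z|}1\{|z|\ge R\},\qquad B(\theta)=1+\epsilon\theta_1+\frac{d+1}{4(d-1)}\epsilon^2\Big(\theta_1^2-\frac1d\Big).$$
For uniform $\theta$, put $t=\theta\cdot v$ and $a=\mathbb E|t|=2c_d/(d-1)$. As $R\to\infty$, uniformly in $v$ and bounded $m$,
$$\|\partial_vq-mq\|\to\mathbb E[B|t|]+\mathbb E[B|t+m|].$$
The first term comes from the jump at $|z|=R$.

Take $m=-\epsilon v_1/(d-1)$. We have $\mathbb E[\theta_1\operatorname{sgn}t]=av_1$ and $\mathbb E[\theta_1^2|t|]=a(1+v_1^2)/(d+1)$. By (11), the limit equals
$$2a+\frac{a\epsilon^2}{2(d-1)}\Big(v_1^2-\frac1d\Big)+m\epsilon av_1+c_dm^2+O(\epsilon^3)=2a-\frac{a\epsilon^2}{2d(d-1)}+O(\epsilon^3).$$

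Let $q^\circ$ be the same density with $B=1$. It is the rotation average of any symmetric $q'$ with the same $\Psi$. By convexity, $N_2(q')=\sup_v\|\partial_vq'\|\ge\|\partial_{e_1}q^\circ\|$, and the right side tends to $2a$. Fix $\epsilon$ small and $R$ large. Then apply Proposition 2 to $q$ and to the weakly compact class of these $q'$. □

## 6 EXTENSION TO $l_p$ $(p\ne2)$

For $p\ne2$, the Gaussian certificate is tight at only finitely many points of the $l_p$ ball. We can improve it at all of them at once.

**Theorem 3.** *Let $p\neq2$ or $d=1$. For every $g\in(1/2,1)$ there is a smooth positive density $q$ with*
$$q(z)+q(-z)=2\gamma(z)\qquad\text{and}\qquad r_p(g;q)>r_p(g;\gamma).$$
*In particular $q\in\mathcal M$, and $q$ beats every symmetric noise in $\mathcal M$.*

Such a $q$ is skew-symmetric in the sense of Azzalini and Capitanio (2003). To sample it, draw $G$, keep it with probability $q(G)/(2\gamma(G))$, and otherwise return $-G$.

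*Proof.* Let $\rho=\Phi^{-1}(g)$ and $\lambda_0=e^{-\rho^2/2}$. The closed $l_p$ ball $K$ of radius $r_p(g;\gamma)$ lies in $\{|\delta|\le\rho\}$. It meets the sphere $|\delta|=\rho$ in a finite set $E$.

For $\delta_0\in E$, the sign of $\gamma-\lambda_0\gamma_{\delta_0}$ is $\operatorname{sgn}(\rho^2-z\cdot\delta_0)$. Hence the smooth function $\lambda\mapsto\|\gamma-\lambda\gamma_{\delta_0}\|$ has value $2g-1$ and derivative zero at $\lambda_0$. Also $\|\gamma-\lambda\gamma_\delta\|$ is a nondecreasing function of $|\delta|$, as one sees by applying the Markov kernel $z\mapsto cz+\sqrt{1-c^2}\,G$. So for $\lambda$ near $\lambda_0$ and all $\delta\in K$,
$$\|\gamma-\lambda\gamma_\delta\|\le2g-1+C(\lambda-\lambda_0)^2.\tag{13}$$

Choose $a$ that is not orthogonal to any point of $E$. Choose positive multiples $a_1,a_2$ of $a$ with $|a_1\cdot\delta_0|<\rho^2<|a_2\cdot\delta_0|$ for all $\delta_0\in E$. Let $\pi$ be an even smooth probability density with very small support, and put
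$$h=(1-\lambda_0)(\pi_{a_1}-\pi_{-a_1})+\lambda_0(\pi_{a_2}-\pi_{-a_2}),\qquad q=\gamma+\epsilon h.$$
The function $h$ is odd, and $q>0$ for small $\epsilon>0$.

Fix $\delta_0\in E$ and let $\sigma=\operatorname{sgn}(a\cdot\delta_0)$. The supports of $h$ and $h_{\delta_0}$ avoid the hyperplane $z\cdot\delta_0=\rho^2$. So for $(\delta,\lambda)$ in a fixed neighborhood of $(\delta_0,\lambda_0)$ and all small $\epsilon$, the functions $q-\lambda q_\delta$ and $\gamma-\lambda\gamma_\delta$ have the same sign $\psi$. This sign is constant on each bump. Adding up the bumps gives $\int\psi h=-2\sigma\lambda_0$ and $\int\psi h_\delta=-2\sigma$. Therefore
$$\|q-\lambda q_\delta\|=\|\gamma-\lambda\gamma_\delta\|+2\epsilon\sigma(\lambda-\lambda_0).$$
With $\lambda=\lambda_0-\sigma\epsilon/C$, (13) gives $D(\delta;q)\le2g-1-\epsilon^2/C$ for $\delta\in K$ near $E$.

On the rest of $K$ we have $|\delta|\le\rho'$ for some $\rho'<\rho$ that does not depend on $\epsilon$. Taking $\lambda=e^{-|\delta|^2/2}$ gives $D(\delta;q)\le2\Phi(\rho')-1+4\epsilon$, which is below $2g-1$ for small $\epsilon$.

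Finally, $D(\cdot;q)$ is an infimum of continuous functions, so the certified set is open. It contains $K$, hence also a larger $l_p$ ball. □

For $p=2$ and $d\ge2$, no density with $q(z)+q(-z)=2\gamma(z)$ beats the Gaussian at any score. Indeed, the odd continuous function $v\mapsto\mathbb P(Z\cdot v<0)-\frac12$ has a zero on the connected sphere. One of $\pm v$ then satisfies (1) with $\rho=\Phi^{-1}(g)$.

**Optimal Gain for $l_1$.** The gain in Theorem 3 may be very small. For $l_1$ and hard inputs we can compute the best possible gain.

**Theorem 4.** *Let $\xi=2.3659\ldots$ be the median of the $\chi^2_3$ distribution. In every dimension,*
$$\lim_{g\downarrow1/2}\ \sup_{q\in\mathcal M}\frac{r_1(g;q)}{r_1(g;\gamma)}=\frac{e^{\xi/2}}{2+\xi-2\ln2}=1.095\ldots$$
*An i.i.d. noise attains this limit.*

*Proof.* For $m\ge0$ let $x_m=m+\sqrt{m^2+2\ln2}$, so that $\varphi(0)e^{-mx_m}=2\varphi(x_m)$. Define
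$$\psi(x)=\begin{cases}-1,&x\le-x_m,\\1-2e^{-m(x+x_m)},&-x_m<x<0,\\1,&x\ge0.\end{cases}$$
The measure $\psi'+m\psi$ has density $m-2m\,1\{x<-x_m\}$ and an atom of mass $2e^{-mx_m}$ at zero.

For $q\in\mathcal M$, the even part of the law of $Z_1$ is Gaussian, and $\mathbb P(Z_1<-x_m)\le2\Phi(-x_m)$. Testing with $\psi(z_1)$, mollified by even kernels, gives
$$\|\partial_{e_1}q-mq\|\ge n(m):=2\varphi(0)e^{-mx_m}+m-4m\Phi(-x_m).\tag{14}$$
Reflection handles negative $m$. Hence $N_1(q)\ge\min_{m\ge0}n(m)$.

To attain (14), take i.i.d. coordinates with the continuous density
$$u(x)=\begin{cases}2\varphi(x),&x\le-x_m,\\\varphi(0)e^{mx},&-x_m<x\le0,\\2\varphi(x)-\varphi(0)e^{-mx},&0<x\le x_m,\\0,&x>x_m.\end{cases}$$
It satisfies $u(x)+u(-x)=2\varphi(x)$, so the product lies in $\mathcal M$. The function $u'-mu$ is positive on the first interval and zero on the second and fourth. On the third it equals
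$$2\varphi(x)\big[me^{x^2/2-mx}-m-x\big].$$
The bracket is convex with endpoint values $0$ and $m-x_m<0$, so it is nonpositive. Thus $\|u'-mu\|=-\int\psi\,(u'-mu)=n(m)$. Since $N(\cdot;q)$ is even and sublinear, $N_1(q)=\max_iN(e_i;q)\le n(m)$.

It remains to minimize $n$. The terms containing the derivative of $x_m$ cancel, so
$$n'(m)=1-4\Phi(-x_m)-4x_m\varphi(x_m)=1-2\,\mathbb P(\chi_3^2>x_m^2).$$
The minimum is at $x_m^2=\xi$. There
$$n(m)=4\varphi(x_m)(1+mx_m)=2\varphi(0)e^{-\xi/2}(2+\xi-2\ln2).$$
As $N_1(\gamma)=2\varphi(0)$, Proposition 2 completes the proof. □

## 7 LIMITATIONS

Our answer for $l_2$ leaves two cases open. We do not know whether Theorem 1 holds for $d=3$ or $d=4$. Also, exact optimality is proved only as $g\downarrow1/2$. At a fixed score we have the approximate bounds in (9) and Proposition 3.

All comparisons hold the score fixed and concern certificates that use only this score. They say nothing about the accuracy of a trained classifier. Theorem 4 isolates the effect of the signs, and changing the magnitudes can gain more for $l_1$ (Yang et al., 2020).

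## 8 CONCLUSION

Asymmetric noise is not sub-optimal in general. Biased signs improve the Gaussian certificate for every $p\ne2$, and asymmetry also helps for $l_2$ on the line and in the plane. For $l_2$ in dimension at least five, the intuition of Wu et al. is correct on hard inputs. No noise of at most the same size matches a unimodal spherical one, and the bent classifiers show how an adversary exploits the asymmetry.

**Future work.** In dimension $d$, the choice $h=z_1(1-|z|^2/(d-1))$ makes the last two terms of (12) sum to $\varphi(0)v_1^2(d-3)/(d-1)$. This suggests, but does not prove, that the critical dimension is three. We also conjecture that the Gaussian is $l_2$-optimal in $\mathcal R(\gamma)$ at every score once $d$ is large enough.
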